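# Lattices of Matrices by Gaussian Interpolation

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We give a short proof of the Brézin–Zee formulas for the eigenvalue density and the connected two-point function of a Gaussian hermitian matrix on a lattice with $N$ states per site. The lattice is finite and fixed, and its matrix of variances need only have equal row sums. At fixed non-real energies the two Green's functions, normalized to be of order one, are obtained with error $O(N^{-2})$. The smoothed correlation follows inside the band, away from its singular lines. The proof switches on first the disorder and then the correlation between two copies of the Hamiltonian. Both steps lead to the same differential equation with zero initial value.

&nbsp;

We consider a hermitian random Hamiltonian $H$ made of $C\times C$ blocks, each of size $N\times N$. Its entries are centered and jointly Gaussian, with

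$$
\langle H_{\alpha i,\beta j}\,H_{\gamma k,\kappa l}\rangle=\frac{\sigma_{\alpha\beta}}{N}\,\delta_{\alpha\kappa}\delta_{\beta\gamma}\delta_{il}\delta_{jk}. \tag{1}
$$

Greek indices label the $C$ sites of a lattice, and Latin indices the $N$ states on a site. The hopping matrix $\sigma$ is symmetric and independent of $N$. Its entries are nonnegative, and any of them may vanish. The lattice is called homogeneous if

$$
\sum_\beta\sigma_{\alpha\beta}=\epsilon_0>0\qquad\text{for every }\alpha. \tag{2}
$$

We assume (2) except in the closing remark. The eigenvalues $\epsilon_0,\dots,\epsilon_{C-1}$ of $\sigma$ then satisfy $|\epsilon_k|\le\epsilon_0$.

The model goes back to Wegner.$^{1}$ By summing planar diagrams, Brézin and Zee$^{2}$ found that the density is a semicircle and that the correlation between eigenvalues is a sum over the modes $\epsilon_k$. Their results are equations (13), (19) and (20) below, which we prove for every homogeneous lattice.

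Rigorous formulas of this kind have since been obtained in several ways. Anderson and Zeitouni$^{3}$ and Diaz, Mingo and Belinschi$^{4}$ enumerate graphs or pairings. Guionnet$^{5}$ uses stochastic calculus. Recent work$^{6,7,8}$ combines cumulant expansions with local laws. Many of these papers reach non-Gaussian entries or mesoscopic scales, which we do not consider.

For the present model, the shortest earlier route known to us is that of the loop equations. It is carried out for one site in Appendix B of Ref. 9, and rigorously for Gaussian band matrices by Khorunzhy and Kirsch.$^{10}$ On a lattice it has three stages. One proves that a nonlinear system for the one-point functions is stable, or else works far from the real axis and continues analytically. One solves a second system for traces of two resolvents. Finally one solves a third equation, for the covariance, after bounding a third-order fluctuation.

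The proof below needs no stability analysis, no continuation from large energies and no moment beyond a variance. We vary the correlation between two copies of $H$ while keeping the law of each copy fixed. No self-energy or vertex term then appears, and the two-resolvent trace obeys an exact quadratic equation. A single Gronwall estimate solves this equation and also gives the semicircle law. The covariance is then an elementary integral.

The ingredients have a history. The Gaussian interpolation formula is classical,$^{11}$ and variance bounds of the kind it yields are standard for random matrices.$^{12}$ Ref. 13 is a recent use of it for band matrices. Our first interpolation is an averaged form of the method of characteristics.$^{14,15}$ The quadratic equation is the lowest case of the "primitive equation" of Yau and Yin,$^{16}$ who obtain it for block band matrices by truncating a hierarchy along a Brownian flow. For one site, the two-point function of correlated copies was found diagrammatically in Refs. 17 and 9. What we contribute is the reduction of the whole theorem to two instances of equation (10).

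Let us define, for non-real $z$ and $w$,

$$
G_N(z)=\Big\langle\frac1{CN}\operatorname{tr}\frac1{z-H}\Big\rangle,\qquad
G_c(z,w)=\Big\langle\frac1{CN}\operatorname{tr}\frac1{z-H}\;\frac1{CN}\operatorname{tr}\frac1{w-H}\Big\rangle_c, \tag{3}
$$

where $\langle AB\rangle_c=\langle AB\rangle-\langle A\rangle\langle B\rangle$. Constants in $O(\cdot)$ may depend on $C$ and $\sigma$. They are uniform in $N$, in the interpolation parameter $t\in[0,1]$, and in $z,w$ on compact sets off the real axis.

Let $P_\alpha$ be the projection on site $\alpha$. The law of $H$ is invariant under conjugation by block-diagonal unitary matrices. The mean resolvent commutes with all of them, so at every $N$ it has the form

$$
\big\langle (z-H)^{-1}\big\rangle=\sum_\alpha g_\alpha(z)P_\alpha. \tag{4}
$$

Write $H=H(x)=\sum_a x_aE_a$, with fixed hermitian matrices $E_a$ and independent standard real Gaussian variables $x_a$. Equation (1) gives, for any matrices $U$ and $V$,

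$$
\sum_a\operatorname{tr}(UE_aVE_a)=\frac1N\sum_{\alpha,\beta}\sigma_{\alpha\beta}\operatorname{tr}(P_\alpha U)\operatorname{tr}(P_\beta V), \tag{5a}
$$

$$
\sum_a\operatorname{tr}(UE_a)\operatorname{tr}(VE_a)=\frac1N\sum_{\alpha,\beta}\sigma_{\alpha\beta}\operatorname{tr}(P_\alpha UP_\beta V). \tag{5b}
$$

Let $x'$ be an independent copy of $x$, and put $y=tx+\sqrt{1-t^2}\,x'$. For smooth bounded functions $F$ with bounded derivatives,

$$
\frac d{dt}\big\langle F(\sqrt t\,x)\big\rangle=\frac12\sum_a\big\langle(\partial_a^2F)(\sqrt t\,x)\big\rangle, \tag{6a}
$$

$$
\frac d{dt}\big\langle F(x,y)\big\rangle=\sum_a\Big\langle\frac{\partial^2F}{\partial x_a\partial y_a}(x,y)\Big\rangle. \tag{6b}
$$

Both follow by differentiating and using Gaussian integration by parts, $\langle x_a\Phi\rangle=\langle\partial_a\Phi\rangle$. In (6b) the derivative is $\sum_a\langle(x_a-tx'_a/\sqrt{1-t^2})\,\partial_{y_a}F\rangle$. Integration by parts replaces $x_a$ by $\partial_{x_a}+t\partial_{y_a}$ and $x'_a$ by $\sqrt{1-t^2}\,\partial_{y_a}$, and the terms in $\partial_{y_a}^2$ cancel. The calculation is for $0<t<1$, and the averages in (6) are continuous on $[0,1]$.

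Integrating (6b) with $F=f(x)\overline{f(y)}$ gives the familiar variance bound

$$
\big\langle|f-\langle f\rangle|^2\big\rangle\le\sup\sum_a|\partial_af|^2. \tag{7}
$$

We shall deal with two resolvents $R$ and $S$. Each belongs to a matrix of the form $H(px+p'x')$, with $p,p'\in[0,1]$, and is taken at a point bounded away from the real axis. Thus $\|R\|$ and $\|S\|$ are $O(1)$. From them we form a vector $r$ and a $C\times C$ matrix $L$:

$$
r_\alpha=\frac1N\operatorname{tr}(P_\alpha R),\qquad L_{\alpha\beta}=\frac1N\operatorname{tr}(P_\alpha RP_\beta S). \tag{8}
$$

Their entries are $O(1)$, since $|\operatorname{tr}(P_\alpha U)|\le N\|U\|$.

Their variances are $O(N^{-2})$. Indeed $\partial R/\partial x_a=pRE_aR$, and likewise for $S$. The $x_a$-derivative of an entry of $r$ or $L$ is therefore $N^{-1}\operatorname{tr}(UE_a)$, where $U$ does not depend on $a$ and $\|U\|=O(1)$. The same holds for the $x'_a$-derivatives. By (5b),

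$$
\sum_a|\operatorname{tr}(UE_a)|^2=\frac1N\sum_{\alpha,\beta}\sigma_{\alpha\beta}\operatorname{tr}(P_\alpha UP_\beta U^\dagger)\le\|U\|^2\sum_{\alpha,\beta}\sigma_{\alpha\beta}, \tag{9}
$$

and (7), applied in the variables $(x,x')$, gives the claim.

This leads to the estimate on which the proof rests. *Let $W=W_t$ be a vector or matrix whose entries are affine functions of $r$ and $L$, with deterministic $O(1)$ coefficients. Suppose that $\langle W\rangle$ is continuous on $[0,1]$ and that*

$$
\frac d{dt}\langle W\rangle=\langle L\sigma W\rangle,\qquad \langle W\rangle_{t=0}=0. \tag{10}
$$

*Then $\langle W\rangle=O(N^{-2})$ for $0\le t\le1$.*

To prove it, note that the entries of $L$ and $W$ have variance $O(N^{-2})$. By the Cauchy–Schwarz inequality,

$$
\langle L\sigma W\rangle=\langle L\rangle\sigma\langle W\rangle+O(N^{-2}).
$$

Since $\langle L\rangle=O(1)$, we have $\|\langle W_t\rangle\|\le K\int_0^t\|\langle W_s\rangle\|\,ds+KN^{-2}$ for a constant $K$. Gronwall's inequality gives $\|\langle W_t\rangle\|\le Ke^KN^{-2}$. We did not need $K$ to be small, which is why all non-real energies can be treated at once.

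We first apply this estimate to the density. For non-real $z$, the two roots of

$$
z=\frac1G+\epsilon_0G \tag{11}
$$

have product $1/\epsilon_0$. Neither lies on the circle $\epsilon_0|G|^2=1$, since $z$ would then be real. Let

$$
G(z)=\frac{z-\sqrt{z^2-4\epsilon_0}}{2\epsilon_0}
$$

be the root inside that circle. It is holomorphic off the real axis. Because $\operatorname{Im}z=(\epsilon_0-|G|^{-2})\operatorname{Im}G$, the imaginary parts of $G$ and $z$ have opposite signs. We abbreviate $u=G(z)$ and $v=G(w)$.

Now switch on the disorder by taking

$$
R=S=(z_t-\sqrt t\,H)^{-1},\qquad z_t=z-(1-t)\epsilon_0u.
$$

Here $|\operatorname{Im}z_t|\ge|\operatorname{Im}z|$, while $z_0=1/u$ and $z_1=z$. By (6a) and the chain rule,

$$
\frac d{dt}\langle r_\alpha\rangle=\frac1N\sum_a\big\langle\operatorname{tr}(P_\alpha RE_aRE_aR)\big\rangle-\frac{\epsilon_0u}N\big\langle\operatorname{tr}(P_\alpha R^2)\big\rangle.
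$$

By (5a), with $U=RP_\alpha R$ and $V=R$, the first term is $\langle L\sigma r\rangle_\alpha$. The second is $-\epsilon_0u\langle L\mathbf 1\rangle_\alpha$, where $\mathbf 1$ is the vector of ones. Homogeneity says that $\epsilon_0\mathbf 1=\sigma\mathbf 1$, so

$$
\frac d{dt}\langle r-u\mathbf 1\rangle=\big\langle L\sigma(r-u\mathbf 1)\big\rangle.
$$

At $t=0$ we have $r=u\mathbf 1$. Hence $W=r-u\mathbf 1$ satisfies (10), and at $t=1$ we obtain

$$
g_\alpha(z)=G(z)+O(N^{-2}),\qquad G_N(z)=G(z)+O(N^{-2}). \tag{12}
$$

The function $G$ is the Stieltjes transform of the probability density

$$
\rho(\mu)=\frac1{2\pi\epsilon_0}\sqrt{4\epsilon_0-\mu^2},\qquad|\mu|\le2\sqrt{\epsilon_0}. \tag{13}
$$

Pointwise convergence of Stieltjes transforms to that of a probability measure implies weak convergence. The mean eigenvalue distribution therefore tends to (13).

We turn to the two-point function, and switch on the correlation between two copies:

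$$
R=\big(z-H(x)\big)^{-1},\qquad S=\big(w-H(y)\big)^{-1},\qquad y=tx+\sqrt{1-t^2}\,x'.
$$

The two Hamiltonians are independent at $t=0$ and equal at $t=1$. By (6b) and (5b),

$$
\frac d{dt}\langle\operatorname{tr}R\,\operatorname{tr}S\rangle=\frac1N\sum_{\alpha,\beta}\sigma_{\alpha\beta}\big\langle\operatorname{tr}(P_\alpha R^2P_\beta S^2)\big\rangle=\partial_z\partial_w\operatorname{tr}\big(\sigma\langle L\rangle\big).
$$

The last trace is over sites. Integration gives the exact formula

$$
(CN)^2G_c(z,w)=\partial_z\partial_w\int_0^1\operatorname{tr}\big(\sigma\langle L\rangle\big)\,dt. \tag{14}
$$

The derivatives commute with the average and the integral because $L$ is holomorphic and locally uniformly bounded in $z,w$.

To find $\langle L\rangle$ we apply (6b) to $L$ itself. Using (5a) with $U=SP_\alpha R$ and $V=RP_\beta S$, we get

$$
\frac d{dt}\langle L_{\alpha\beta}\rangle=\frac1N\sum_a\big\langle\operatorname{tr}(P_\alpha\,RE_aR\,P_\beta\,SE_aS)\big\rangle=\big\langle(L\sigma L)_{\alpha\beta}\big\rangle, \tag{15}
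$$

since $\operatorname{tr}(P_\gamma U)=NL_{\alpha\gamma}$ and $\operatorname{tr}(P_\kappa V)=NL_{\kappa\beta}$. This too is exact. At $t=0$, independence and (4) give

$$
\langle L\rangle_{t=0}=D,\qquad D_{\alpha\beta}=\delta_{\alpha\beta}\,g_\alpha(z)g_\alpha(w).
$$

Put $W=L(1-t\sigma D)-D$. Its mean vanishes at $t=0$, and by (15)

$$
\frac d{dt}\langle W\rangle=\big\langle L\sigma L(1-t\sigma D)-L\sigma D\big\rangle=\langle L\sigma W\rangle.
$$

This is (10) again. Therefore

$$
\langle L\rangle(1-t\sigma D)=D+O(N^{-2}). \tag{16}
$$

By (12), $D$ equals $uv$ times the identity, up to $O(N^{-2})$. Also $\|uv\sigma\|=\epsilon_0|uv|<1$. Thus

$$
\langle L\rangle=\frac{uv}{1-t\,uv\,\sigma}+O(N^{-2}), \tag{17}
$$

and the integral in (14) equals $-\sum_k\log(1-\epsilon_kuv)+O(N^{-2})$. The error is holomorphic in $z,w$ and its bound is locally uniform, so Cauchy's inequalities allow us to differentiate it. We conclude that

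$$
(CN)^2G_c(z,w)=-\partial_z\partial_w\sum_k\log\big(1-\epsilon_kG(z)G(w)\big)+O(N^{-2}). \tag{18}
$$

From (11), $G'=-G^2/(1-\epsilon_0G^2)$. Carrying out the derivatives gives

$$
(CN)^2G_c(z,w)=\frac{G^2(z)}{1-\epsilon_0G^2(z)}\,\frac{G^2(w)}{1-\epsilon_0G^2(w)}\sum_k\frac{\epsilon_k}{\big(1-\epsilon_kG(z)G(w)\big)^2}+O(N^{-2}). \tag{19}
$$

It remains to read off the smoothed correlation. As in Refs. 2 and 9, it is defined by keeping the leading term of $G_c$ and only then approaching the real axis:

$$
\rho_c(\mu,\nu)=-\frac1{4\pi^2}\sum_{s,s'=\pm1}ss'\,G_c(\mu+is0,\nu+is'0).
$$

Inside the band we set

$$
\mu=2\sqrt{\epsilon_0}\sin\theta,\qquad\nu=2\sqrt{\epsilon_0}\sin\varphi,\qquad\tau_k=\frac{2\epsilon_0\epsilon_k}{\epsilon_0^2+\epsilon_k^2},
$$

with $|\theta|,|\varphi|<\pi/2$. (The angles in Ref. 2 are printed with $2\epsilon_0$ in place of the band edge $2\sqrt{\epsilon_0}$.) We exclude the line $\mu=\nu$, and also the line $\mu=-\nu$ if $-\epsilon_0$ is an eigenvalue of $\sigma$. These are the only places where a denominator below vanishes.

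The boundary values are $\sqrt{\epsilon_0}\,G(\mu\pm i0)=\mp ie^{\pm i\theta}$. The function $G$ extends analytically across the open band from either side, so we may take boundary values in (18) before differentiating. For each $k$ the four logarithms form two complex conjugate pairs, and

$$
\big|1\pm(\epsilon_k/\epsilon_0)e^{i\psi}\big|^2=(1+\epsilon_k^2/\epsilon_0^2)(1\pm\tau_k\cos\psi).
$$

Hence

$$
(CN)^2\rho_c(\mu,\nu)=\frac1{4\pi^2}\,\partial_\mu\partial_\nu\sum_k\log\frac{1+\tau_k\cos(\theta+\varphi)}{1-\tau_k\cos(\theta-\varphi)}.
$$

Now use

$$
\partial_\mu\partial_\nu=\frac{\partial_\theta\partial_\varphi}{4\epsilon_0\cos\theta\cos\varphi},\qquad
\frac{d^2}{d\psi^2}\log(1\pm\tau\cos\psi)=-\frac{\tau(\tau\pm\cos\psi)}{(1\pm\tau\cos\psi)^2}.
$$

The result is

$$
\begin{aligned}
\rho_c(\mu,\nu)={}&-\frac1{16\pi^2N^2C^2\epsilon_0\cos\theta\cos\varphi}\\
&\times\sum_k\tau_k\left\{\frac{\tau_k+\cos(\theta+\varphi)}{\big(1+\tau_k\cos(\theta+\varphi)\big)^2}+\frac{\tau_k-\cos(\theta-\varphi)}{\big(1-\tau_k\cos(\theta-\varphi)\big)^2}\right\}.
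\end{aligned}\tag{20}
$$

This completes the proof of the theorem of Brézin and Zee. *For the Gaussian ensemble (1) on any fixed finite lattice satisfying (2), the mean eigenvalue distribution tends to the semicircle (13). The Green's functions obey (12), (18) and (19), locally uniformly for all non-real $z$ and $w$. Inside the band and off the excluded lines, the smoothed correlation is (20).*

Neither translation invariance nor connectedness was used, and $\sigma$ may have negative eigenvalues. The theorem thus covers decoupled sectors, fully coupled sectors and periodic hypercubic lattices in any dimension. The second singular line does occur, for example on a bipartite lattice with no on-site blocks. We end with three consequences of the calculation.

First, (20) describes the actual limit of covariances of smooth statistics. Let $f$ and $h$ be real and smooth, with compact supports in the open band, and suppose that $\operatorname{supp}f\times\operatorname{supp}h$ avoids the excluded lines. Then

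$$
\lim_{N\to\infty}\big\langle\operatorname{tr}f(H)\,\operatorname{tr}h(H)\big\rangle_c=\iint f(\mu)h(\nu)\,(CN)^2\rho_c(\mu,\nu)\,d\mu\,d\nu,
$$

where the right side does not depend on $N$. To see this, replace $f$ by its Poisson average $f_\eta(\lambda)=-\pi^{-1}\int f(\mu)\operatorname{Im}(\mu+i\eta-\lambda)^{-1}d\mu$, and likewise $h$. By (7) and (9) the covariance changes by $O(\|f'-f_\eta'\|_\infty+\|h'-h'_\eta\|_\infty)$, uniformly in $N$, and this tends to zero with $\eta$. At fixed $\eta$ the large $N$ limit is given by (19). As $\eta\to0$, the resulting kernel tends to $(CN)^2\rho_c$ uniformly on the product of the supports.

Second, the difference between the values of (17) at $t=1$ and $t=0$ is

$$
\frac1N\sum_{i,j}\Big\langle\Big(\frac1{z-H}\Big)_{\alpha i,\beta j}\Big(\frac1{w-H}\Big)_{\beta j,\alpha i}\Big\rangle_c=\left(\frac{G^2(z)G^2(w)\,\sigma}{1-G(z)G(w)\,\sigma}\right)_{\alpha\beta}+O(N^{-2}).
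$$

This is the ladder amplitude called $A$ in Ref. 2, averaged over the states on the two sites.

Finally, the derivation of (14) and (16) did not use homogeneity. For any fixed symmetric $\sigma$ with nonnegative entries, (16) gives

$$
\big(1+t\sigma\langle L\rangle\big)(1-t\sigma D)=1+O(N^{-2}).
$$

For large $N$ the matrix $1-t\sigma D$ therefore has a bounded inverse, and $\langle L\rangle=D(1-t\sigma D)^{-1}+O(N^{-2})$. Integrating as before, with the logarithm continued from $t=0$, we find

$$
(CN)^2G_c(z,w)=-\partial_z\partial_w\log\det(1-\sigma D)+O(N^{-2}),
$$

where $D$ is built from the exact finite-$N$ functions $g_\alpha$ of (4). Related formulas in terms of the limiting one-point functions appear in Refs. 4, 7 and 8. Homogeneity serves only to evaluate $D$.
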